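# Sharp adaptive estimation of a periodic signal in Lévy noise from sampled and rounded data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic function from a Sobolev ball of integer order $k\ge1$ is the drift of a process observed over $n$ periods. The noise is a Lévy martingale of unknown law, with a nondegenerate Brownian part and moment bounds on its jumps. The process is read $p$ times per period, and each reading is rounded to a grid of known step $\delta\le1$. We show that the robust minimax quadratic risk has order $p^{-2k}+n^{-2k/(2k+1)}+(\delta/n)^{4k/(4k+3)}$. Whenever the first term is negligible, we find the exact asymptotics for every sequence of steps $\delta$. One model selection procedure attains them without knowing the regularity or the noise law.

For Brownian noise, with or without centred compound Poisson jumps, Pinsker's bound is attainable if and only if $p\gg n^{1/(2k+1)}$ and $\delta\ll n^{-1/(4k+2)}$. When $\delta\gg n^{-1/(4k+2)}$, no sampling frequency restores the classical rate. The sharp constant is then explicit and comes from Brownian excursion theory.

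*Keywords:* Continuous time regression; Round-off errors; Robust risk; Pinsker constant; Brownian excursions; Model selection.

*AMS subject classifications:* Primary 62G08; secondary 62G20, 60J65.

## 1 Introduction

Let the process $y$ obey the equation
$$dy_t=S(t)\,dt+d\xi_t,\qquad y_0=0,\quad 0\le t\le n, \tag{1.1}$$
with an unknown 1-periodic function $S$ and a noise $\xi$ whose law $Q$ lies in the family $\mathcal Q$ of Section 2.1. A digital instrument discretizes such a process both in time and in amplitude. Its output is
$$Y_{t_i}=\lfloor y_{t_i}/\delta\rfloor,\qquad t_i=i/p,\quad 0\le i\le np, \tag{1.2}$$
where the integer $p\ge3$ and the step $\delta\in(0,1]$ are known and may depend on $n$. Cumulative meters, shaft encoders and prices quoted on a tick grid give data of this kind. We assess an estimate $\tilde S$ based on (1.2) by
$$\mathcal R_Q(\tilde S,S)=\mathbf E_Q\|\tilde S-S\|^2,\qquad \mathcal R^*(\tilde S,S)=\sup_{Q\in\mathcal Q}\mathcal R_Q(\tilde S,S),$$
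where $\|\cdot\|$ is the $L_2[0,1]$ norm. The signal ranges over the periodic Sobolev ball
$$W^k_r=\Big\{S:\sum_{i=0}^k\|S^{(i)}\|^2\le r\Big\},\qquad k\in\{1,2,\dots\}.$$

Pinsker [12] found the exact minimax risk for continuous observations in Brownian noise. Konev and Pergamenchtchikov attained his bound adaptively for families of semimartingale noises, first from continuous observations [7] and then from unrounded samples [8]. The latter paper asks how finely one has to observe in order to remain efficient, and shows that $p\gg n^{5/6+\varepsilon}$ suffices. Mariucci [10] gave conditions under which compound Poisson jumps can be filtered out of unrounded samples.

Rounding of a diffusion has been studied mainly for volatility estimation, by Delattre and Jacod [3], Rosenbaum [14], and Li and Mykland [9]. Florens-Zmirou [4] treats statistics of level crossings. Masry and Cambanis [11] recover a signal from quantized samples with independent errors, and Zhu and Lafferty [19] quantize the estimate rather than the data. We know of no minimax result for (1.1)–(1.2).

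Our aim is to answer the question of [8] for both discretizations together, for Lévy noise, and to find the efficiency bound that takes over when Pinsker's fails. Let $\sigma^*$ be the largest Brownian coefficient in $\mathcal Q$. For a fixed step $\delta$ and $p\gg n^{2/(4k+3)}$ we prove that
$$\inf_{\tilde S}\sup_{S\in W^k_r}\mathcal R^*(\tilde S,S)\sim\frac13\big((4k+3)r\big)^{\frac3{4k+3}}\left(\frac{24\pi k}{(2k+3)\,\Gamma(1/4)^4}\cdot\frac{\sigma^*\delta}{n}\right)^{\frac{4k}{4k+3}}. \tag{1.3}$$
We also determine the whole transition from (1.3) to Pinsker's bound as $\delta$ decreases.

The change of rate has a simple cause. During one oscillation at frequency $\omega$, the noise moves by about $\sigma/\sqrt\omega$. The record reacts to that frequency only while the path is within this distance of a grid level, which happens for a fraction of time of order $\sigma/(\delta\sqrt\omega)$. Rounding therefore turns regression into an inverse problem of degree $1/4$.

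To obtain the constant, we compute the Fisher information of the rounded path as a sum over Brownian excursions. The projection involved is a two-sided relative of Azéma's martingale [1]. The efficient statistic is nonlinear and has a bias depending on $S$, while linear statistics are unbiased but inefficient. Our procedure uses linear statistics at low frequencies and nonlinear ones near the cut-off, and selects the dividing point from the data.

Section 2 introduces the noise family and the information function. Section 3 contains the procedure and its oracle inequality. The efficiency theorems are stated in Section 4, and Section 5 gives the proofs. Three auxiliary lemmas are placed in the Appendix.

## 2 The noise and the information function

### 2.1 Lévy noise

Let $\xi_t=\sigma w_t+z_t$, where $w$ is a standard Brownian motion and $z$ is an independent purely discontinuous Lévy martingale with Lévy measure $\nu$. The family $\mathcal Q$ is defined by
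$$0<\sigma_*\le\sigma\le\sigma^*,\qquad \int(|x|^\beta+x^4)\,\nu(dx)\le\Lambda,$$
for fixed $\sigma_*,\sigma^*,\Lambda$ and $\beta\in[1,2)$. The procedure uses none of these constants. The Burkholder–Davis–Gundy inequality gives
$$\mathbf E|z_t|\le Ct^{1/\beta}. \tag{2.1}$$

Let $\mathcal Q_0\subset\mathcal Q$ consist of the laws for which $z$ is compound Poisson with centred jumps and intensity at most $\Lambda$. It contains the Brownian noises. Processes of this form drive the examples in [8]. The mean-reverting and time-varying noises built from them there are not treated here.

### 2.2 Information in a rounded path

Let $\mathbf n$ be Itô's measure of Brownian excursions, normalized so that the duration has density $(2\pi\ell^3)^{-1/2}$. For $0<\kappa\le\infty$, let $\mathbf n_\kappa$ be its image when each excursion is stopped on reaching $\pm\kappa$. A stopped excursion $e$ has a duration $\ell$, a sign, and an end value $e(\ell)\in\{0,\pm\kappa\}$. Call this triple its *label*, and let $\bar e(t)$ be the conditional mean of $e(t)$ given the label. Define
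$$F_\kappa(\omega)=\int\Big|\int_0^\ell\exp(\mathrm i\omega t)\,d\bar e(t)\Big|^2\,\mathbf n_\kappa(de). \tag{2.2}$$
Integrals against a path $x$ with $x(0)=0$ are understood by parts: $\int_0^\ell g\,dx=g(\ell)x(\ell)-\int_0^\ell g'x\,dt$.

**Proposition 2.1.** *For finite $\kappa$ one has $F_\kappa(\omega)=\kappa F_1(\kappa^2\omega)$. The function $F_1$ is even, continuous and positive, with $F_1(0)=1$ and $F_1<1$ almost everywhere. Moreover,*
$$F_\infty(\omega)=\frac{\mathbf c}{\sqrt{|\omega|}},\qquad \mathbf c=\frac{\Gamma(1/4)^4}{6\pi^2}=2.9179\ldots$$

**Remark 2.1.** Formula (5.3) below shows that $F_1(\omega\delta^2/\sigma^2)$ is the fraction of Fisher information at frequency $\omega$ that survives the rounding of a Brownian path.

## 3 Oracle inequality

Put $L=\lceil\ln n\rceil$ and $\rho=1/L$. The last $N'=\lceil n/L\rceil$ periods form the validation sample. The $N=n-N'-2L$ periods $[l,l+1]$ with $L\le l<n-N'-L$ form the training sample. Write $\phi_j(t)=\exp(2\pi\mathrm ijt)$ and $S=\sum_j\theta_j\phi_j$.

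For $|j|<p/2$, the linear estimate of $\theta_j$ is
$$\hat\theta_j=\frac{\delta}{Na_j}\sum_l\sum_{i=1}^p\big(Y_{l+t_i}-Y_{l+t_{i-1}}\big)\overline{\phi_j(t_i)},\qquad a_j=p\int_{-1/p}^0\phi_j(t)\,dt, \tag{3.1}$$
where $l$ runs over the training periods. Note that $2/\pi\le|a_j|\le1$. The same formula on the validation sample gives $\hat\theta'_j$, and we set $\hat S'=\sum_{|j|<p/2}\hat\theta'_j\phi_j$.

A *pattern* is a finitely supported function $f:\mathbb Z^{2d+1}\to\mathbb Q$, $d\ge1$, with $f(0)=0$. Fix an enumeration $f_1=0,f_2,\dots$ of all patterns. For a step $\delta'=2^i\delta$, $i\ge0$, the coarser record $Y'_t=\lfloor y_t/\delta'\rfloor$ is a function of $Y_t$. Given a lag $s\in p^{-1}\mathbb N$ with $ds\le1/4$, put
$$U_t=f\big((Y'_{t+is}-Y'_t)_{|i|\le d}\big),\qquad \check\theta_j=\frac{\delta'}{sNp}\sum_l\sum_{i=1}^pU_{l+t_i}\overline{\phi_j(t_i)}.$$
If $ds>1/4$, put $\check\theta_j=0$. The candidate with index $\gamma=(f,\delta',s,m,M)$ is
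$$\hat S_\gamma=\sum_{|j|\le m}\hat\theta_j\phi_j+\sum_{m<|j|\le M}\check\theta_j\phi_j .$$
The index set $\mathcal A$ is given by the following restrictions:

- $f\in\{f_1,\dots,f_L\}$ and $1/n\le\delta'\le1$;
- $s=\lceil p(1+\rho)^{-i}\rceil/p$ for some $0\le i\le L^2$;
- $m\le M$ belong to $\{1,2,4,\dots\}$, and $M<\min(p/2,\sqrt n)$.

Thus $\operatorname{card}\mathcal A\le CL^6$. We select by penalized validation (compare [18]):
$$\hat S_*=\hat S_{\hat\gamma},\qquad \hat\gamma=\operatorname*{argmin}_{\gamma\in\mathcal A}\Big\{\|\hat S_\gamma\|^2-2(\hat S_\gamma,\hat S')+\frac{\rho M_\gamma}n\Big\}. \tag{3.2}$$

**Theorem 3.1.** *There are $C$ and $n_0$, depending only on $\mathcal Q,k,r$, such that for $n\ge n_0$, $p\ge3$, $0<\delta\le1$, $Q\in\mathcal Q$ and $S\in W^k_r$,*
$$\mathcal R_Q(\hat S_*,S)^{1/2}\le(1+C\rho)\min_{\gamma\in\mathcal A}\Big(\mathcal R_Q(\hat S_\gamma,S)+\frac{2\rho M_\gamma}n\Big)^{1/2}+Cp^{-k}+C\Big(\frac{L^{11}}n\Big)^{1/2}. \tag{3.3}$$

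**Remark 3.1.** The enumeration of patterns is a device for the asymptotic theory, not a practical algorithm. The patterns used in the proof approximate an explicit statistic, which replaces each excursion from the grid by its mean shape $\bar e$. For coarse rounding this shape is a half-ellipse.

## 4 Robust asymptotic efficiency

Define the bandwidth $\tau=\tau_n$ and the relative step $\kappa_n$ by
$$n\tau^{2k+1}=\sigma^2(1+\kappa_n),\qquad \kappa_n=\frac{\delta}{\sigma\sqrt\tau}. \tag{4.1}$$
The solution is unique, and $\tau\asymp n^{-1/(2k+1)}+(\delta/n)^{2/(4k+3)}$. Since
$$\delta=\sigma\kappa_n\big(\sigma^2(1+\kappa_n)/n\big)^{1/(4k+2)}, \tag{4.2}$$
$\kappa_n$ tends to $0$ or to $\infty$ exactly when $\delta n^{1/(4k+2)}$ does.

Let $I_0=1$ and $I_\kappa=(1+1/\kappa)F_\kappa$ for $0<\kappa\le\infty$. Put
$$\mathbf C(\kappa)=\min_{\Omega>0}\Big\{r\Omega^{-2k}+\frac1\pi\int_0^\Omega\frac{(1-(\omega/\Omega)^k)^2}{I_\kappa(\omega)}\,d\omega\Big\},\qquad \mathbf r_n(\sigma,\delta)=\mathbf C(\kappa_n)\,\tau^{2k}. \tag{4.3}$$
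This is Pinsker's functional for a frequency-dependent noise level (see [12], [2]). Below, $\Omega$ denotes the minimizer, and
$$\lambda(\omega)=(1-|\omega/\Omega|^k)_+,\qquad v(\omega)=\frac{(\Omega/\omega)^k-1}{I_\kappa(\omega)}.$$
Differentiating (4.3) in $\Omega$ gives
$$\frac1\pi\int_0^\Omega\omega^{2k}v\,d\omega=r,\qquad \frac1\pi\int_0^\Omega\frac{v}{1+I_\kappa v}\,d\omega=\mathbf C(\kappa). \tag{4.4}$$
It follows that $\mathbf C(0)$ is Pinsker's constant and that
$$\mathbf C(\infty)=\frac13\big((4k+3)r\big)^{\frac3{4k+3}}\Big(\frac{4k}{\pi\mathbf c\,(2k+3)}\Big)^{\frac{4k}{4k+3}}. \tag{4.5}$$

In the following statements $p$, $\delta$ and $Q$ may all vary with $n$.

**Theorem 4.1.** *For $Q\in\mathcal Q_0$, any $p\ge3$ and any $\delta\in(0,1]$,*
$$\liminf_{n\to\infty}\ \frac1{\mathbf r_n(\sigma,\delta)}\inf_{\tilde S}\sup_{S\in W^k_r}\mathcal R_Q(\tilde S,S)\ge1 .$$
*If $p\tau$ stays bounded, the inequality is strict.*

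**Theorem 4.2.** *For $Q\in\mathcal Q$, any $\delta\in(0,1]$ and $p\tau\to\infty$,*
$$\limsup_{n\to\infty}\ \frac1{\mathbf r_n(\sigma,\delta)}\sup_{S\in W^k_r}\mathcal R_Q(\hat S_*,S)\le1 .$$

The procedure is therefore efficient for each individual law in $\mathcal Q_0$. For the robust risk we obtain the following.

**Corollary 4.3.** *If $p\tau\to\infty$, then*
$$\inf_{\tilde S}\sup_{S\in W^k_r}\mathcal R^*(\tilde S,S)\sim\sup_{S\in W^k_r}\mathcal R^*(\hat S_*,S)\sim\sup_{\sigma_*\le\sigma\le\sigma^*}\mathbf r_n(\sigma,\delta).$$
*If also $\delta n^{1/(4k+2)}\to\infty$, then (1.3) holds. For arbitrary $p\ge3$, the first two quantities have order $p^{-2k}+\tau^{2k}$.*

**Corollary 4.4.** *For $Q\in\mathcal Q_0$, the minimax risk over $W^k_r$ is asymptotic to Pinsker's bound $\mathbf C(0)(\sigma^2/n)^{2k/(2k+1)}$ if and only if*
$$p\,n^{-1/(2k+1)}\to\infty\qquad\text{and}\qquad \delta\,n^{1/(4k+2)}\to0 .$$

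The procedures of [7], [8] choose among weighted least squares estimates. Under coarse rounding, even the best choice of weights is inefficient.

**Proposition 4.5.** *Let the noise be Brownian, $\kappa_n\to\infty$ and $p\tau\to\infty$. For any nonrandom real weights $\mu_j=\mu_{-j}$, the estimate $\sum_j\mu_j\hat\theta_j\phi_j$ has maximal risk over $W^k_r$ at least*
$$(1+o(1))\,(\mathbf c/2)^{4k/(4k+3)}\,\mathbf r_n(\sigma,\delta).$$

The factor $(\mathbf c/2)^{4k/(4k+3)}$ lies between $1.24$ and $1.46$.

## 5 Proofs

Constants $C$ may depend on $\mathcal Q,k,r$ and on auxiliary objects fixed before $n\to\infty$. We write $\hat g(\omega)=\int\exp(\mathrm i\omega u)g(u)\,du$.

### 5.1 Proof of Proposition 2.1

For $0<\kappa\le\infty$, let $\mathbb P_\kappa$ be the measure on paths $(W_u)_{u\in\mathbb R}$ under which $W_0$ has Lebesgue measure on $(-\kappa/2,\kappa/2)$ and $W-W_0$ is an independent two-sided Brownian motion. Its mass is $\kappa$. The *grid* is $\kappa\mathbb Z$, or $\{0\}$ if $\kappa=\infty$. Put $[x]_\kappa=\lfloor x/\kappa\rfloor$ and $[x]_\infty=-\mathbf 1_{\{x<0\}}$. For finite $\kappa$ we use only functionals that are unchanged by $W\mapsto W+\kappa$. With this convention, $\mathbb P_\kappa$ is invariant under time shifts.

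Let $\mathcal O$ be generated by the process $[W_u]_\kappa-[W_0]_\kappa$, and write $W(g)=\int g\,dW$. If the rounded path is not constant on $[-R,R]$, then the event
$$H_R=\Big\{|W_0|\le\max_{|u|\le R}|W_u-W_0|\Big\}$$
occurs. Integrating first over $W_0$ gives, uniformly in $\kappa$,
$$\mathbb P_\kappa(H_R)\le C_R,\qquad \mathbb E_\kappa\big[\mathbf 1_{H_R}W(g)^2\big]\le C_R\int g^2. \tag{5.1}$$
By recurrence, $\mathbb P_\infty$ is therefore $\sigma$-finite on $\mathcal O$.

Consider the excursions $e$ of $W$ from the grid, each measured from its starting level and its starting time $\alpha_e$. A Brownian path has no local extremum at a grid level. Hence its visits to the grid are exactly the discontinuities of the rounded path, and $\mathcal O$ is generated by the times $\alpha_e$ and the labels.

By Itô's theorem [13, Ch. XII] and the strong Markov property, the excursions starting after any fixed time form a Poisson point process with characteristic measure $\mathbf n_\kappa$, indexed by local time at the grid. Under $\mathbb P_\kappa$ this local time has mean one per unit of time. Consequently:

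- **E1.** Given $\mathcal O$, the excursions are independent, with laws determined by their labels.
- **E2.** Given all $(\alpha_e,\ell,|e(\ell)|)$, the signs are independent and symmetric.
- **E3.** For $G\ge0$, $\ \mathbb E_\kappa\sum_eG(\alpha_e,e)=\int d\alpha\int G(\alpha,e)\,\mathbf n_\kappa(de)$.

For $g\in C^1_c$, integration by parts gives $W(g)=\sum_e\int g(\alpha_e+t)\,de(t)$. By E1,
$$\Xi(g):=\mathbb E_\kappa[W(g)\mid\mathcal O]=\sum_e\int_0^\ell g(\alpha_e+t)\,d\bar e(t). \tag{5.2}$$
Let $\Xi_A$ and $F_{\kappa,A}$ denote (5.2) and (2.2) restricted to $\ell\le A$, where $0<A\le\infty$. By E2, distinct excursions give orthogonal terms. Then E3 and Parseval's identity in $\alpha$ yield
$$\mathbb E_\kappa\big[\Xi_A(h)\,\Xi(g)\big]=\frac1{2\pi}\int\hat h\,\overline{\hat g}\;F_{\kappa,A}\,d\omega. \tag{5.3}$$

Let $\kappa<\infty$. Brownian scaling gives $F_\kappa(\omega)=\kappa F_1(\kappa^2\omega)$. For $\kappa=1$, the inner integral in (2.2) is bounded in modulus by $|e(\ell)|+|\omega|\ell$, which is square integrable under $\mathbf n_1$. So $F_1$ is continuous, and $F_1(0)=\mathbf n(\sup|e|\ge1)=1$. For $\omega\neq0$, the excursions with $e(\ell)=0$ and $\ell<1/|\omega|$ contribute a positive amount, because $\bar e$ has constant sign.

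Repeat the derivation of (5.3) with $e$ in place of $\bar e$. Since $\mathbb E_1W(g)^2=\int g^2$, we get $\int|\int\exp(\mathrm i\omega t)\,de|^2\,d\mathbf n_1=1$ for almost all $\omega$. For these $\omega$,
$$1-F_1(\omega)=\omega^2\int\Big|\int_0^\ell\exp(\mathrm i\omega t)(e-\bar e)(t)\,dt\Big|^2\,\mathbf n_1(de).$$
The inner integral is a nonzero entire function of $\omega$. By Fubini's theorem, $F_1<1$ almost everywhere.

For $\kappa=\infty$, an excursion of duration $\ell$ is a signed three-dimensional Bessel bridge. Therefore
$$|\bar e(t)|=\sqrt{\frac{8t(\ell-t)}{\pi\ell}},\qquad \Big|\int_0^\ell\exp(\mathrm i\omega t)\,d\bar e(t)\Big|^2=2\pi\ell\,J_1^2(\omega\ell/2),$$
where $J_1$ is the Bessel function. The Weber–Schafheitlin integral [17, §13.41] gives
$$\sqrt{|\omega|}\,F_\infty(\omega)=2\sqrt\pi\int_0^\infty\frac{J_1^2(x)}{\sqrt x}\,dx=\frac{\sqrt2\,\pi\,\Gamma(5/4)}{\Gamma(3/4)^2\,\Gamma(7/4)}.$$
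This equals $\mathbf c$, because $\Gamma(1/4)\Gamma(3/4)=\pi\sqrt2$. $\square$

### 5.2 Proof of Theorem 3.1

Let $\bar\delta$ be the largest number $2^i\delta\le1$. Denote by $\mathbf P^\circ$ the law of (1.1) when $y_0$ is uniform on $[0,\bar\delta)$ and independent of $\xi$. Under $\mathbf P^\circ$, each $y_t\bmod\delta'$ is uniform and independent of the whole noise. The rounding error then has constant mean, as it does for a dithered quantizer [15].

Because of the Brownian part, the conditional density of $y_{u+t}\bmod\delta'$ given the past at time $u$, relative to the uniform law, differs from one by at most
$$\psi(t,\delta')=2\sum_{l\ge1}\exp\big(-2\pi^2l^2\sigma_*^2t/\delta'^2\big). \tag{5.4}$$
Our statistics on a time interval depend only on the initial value of $y\bmod\bar\delta$ and on the increments of $y$ there. Each of the two samples is preceded by a gap of length at least $L-1$. So, at the cost of a factor $1+O(\rho)$ in every risk, we may treat the samples as independent, each with its $\mathbf P^\circ$-law.

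Put $S^\circ=\mathbf E^\circ\hat S'$. The map $S\mapsto S^\circ$ is linear, has norm at most $\pi/2$, and fixes trigonometric polynomials of degree below $p/2$. Hence
$$\|S-S^\circ\|\le Cp^{-k}. \tag{5.5}$$

Fix $\gamma_0\in\mathcal A$ and write $M_0=M_{\gamma_0}$. Let $\zeta_\gamma$ be the inner product of $\hat S'-S^\circ$ with the unit vector along $\hat S_\gamma-\hat S_{\gamma_0}$, or zero if that difference vanishes. By (3.2) and $2xy\le\rho x^2+y^2/\rho$,
$$(1-2\rho)\|\hat S_*-S^\circ\|^2\le(1+2\rho)\|\hat S_{\gamma_0}-S^\circ\|^2+\frac{2\rho M_0}n+\sum_{\gamma\in\mathcal A}\Big(\frac{\zeta_\gamma^2}\rho-\frac{\rho(M_\gamma+M_0)}n\Big)_+ .$$
Conditionally on the training sample, Lemma A.1 gives $\mathbf E^\circ\zeta_\gamma^4\le C(M_\gamma+M_0)/N'^2$. Since $(x-a)_+\le x^2/a$, each term of the sum has mean at most $Cn/(\rho^3N'^2)\le CL^5/n$. Summing over $\gamma$ and using (5.5) with the triangle inequality gives (3.3). $\square$

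### 5.3 The upper bound

Assume that $p\tau\to\infty$ and $\kappa_n\to\kappa\in[0,\infty]$. We show that
$$\limsup_n\ \tau^{-2k}\sup_{S\in W^k_r}\mathcal R_Q(\hat S_*,S)\le\mathbf C(\kappa). \tag{5.6}$$
For a candidate with $M=O(1/\tau)$, the penalty and the remainders in (3.3) are negligible. It is enough to find such a candidate with nearly optimal risk under $\mathbf P^\circ$.

**Step 1: the candidate for $\kappa>0$.** Fix small $\eta,\varepsilon>0$. Take $f,D,R,V$ from Lemma A.3 for the band $\eta/2\le|\omega|\le3\Omega$. Use the pattern $f/D$, the step $\delta'=\delta$, and a lag with $Ds/\tau\to1$. Such a lag is available because $p\tau\to\infty$ and $1/\tau\le Cn^{1/3}$.

In Steps 1–4 we redefine $\tau=Ds$ and $\kappa_n=\delta/(\sigma\sqrt\tau)$. This changes (4.1) only by a factor $1+o(1)$. Choose $m$ and $M$ with
$$\eta\le2\pi m\tau<2\eta,\qquad \Omega\le2\pi M\tau<2\Omega .$$
For large $n$ this candidate belongs to $\mathcal A$. With $U_t$ computed from $f$, the $\check\theta_j$ are the discrete Fourier coefficients of $\delta(\tau N)^{-1}\sum_lU_{l+t}$.

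**Step 2: the local limit.** Put $W_u=W_0+(w_{t+\tau u}-w_t)/\sqrt\tau$, where $W_0$ is $y_t/(\sigma\sqrt\tau)$ reduced modulo $\kappa_n$ to $[-\kappa_n/2,\kappa_n/2)$. On $[-R,R]$ this path has law $\mathbb P_{\kappa_n}/\kappa_n$. Keeping $W$ fixed, let $U^0$ be the value of $U_t$ when the signal increments are removed. Let $V_n$ be its value when the increments of $z$ are removed as well.

Two numbers $x,x'$, shifted by a common uniform offset, are rounded differently with probability at most $|x-x'|/\delta$. By (2.1) and $\|S\|_\infty\le C$,
$$\mathbf P^\circ\big(U_t\ne V_n\text{ or }U^0\ne V_n\mid w\big)\le C\tau^{1/\beta}/\delta=o(1/\kappa_n).$$
Under $\mathbb P_\infty$, the functions $\mathbf 1_{\{|W_0|<\kappa_n/2\}}V_n$ are bounded by $C\mathbf 1_{H_R}$ and converge almost everywhere to $\mathbf 1_{\{|W_0|<\kappa/2\}}V$. They therefore converge in $L_2$. Together with (5.1), this gives, uniformly in $t$, $S\in W^k_r$ and $\omega\in\mathbb R$,
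$$\kappa_n\mathbf E^\circ U_t^2\to\mathbb E_\kappa V^2,\qquad \kappa_n\mathbf E^\circ|U_t|\le C, \tag{5.7}$$
$$\lambda_n(\omega):=\kappa_n\mathbf E^\circ\Big[U^0\int_{-R}^R\exp(\mathrm i\omega u)\,dW_u\Big]\to\lambda_V(\omega).$$
The function $\lambda_V$, defined in Lemma A.3, is bounded.

**Step 3: the variance.** By Lemma A.1, the frequencies $|j|\le m$ contribute at most $Cm(1+\delta\sqrt m)/n\le C\eta\tau^{2k}$. This constant does not depend on $\eta$ or $\varepsilon$.

By (5.4),
$$|\operatorname{Cov}(U_t,U_{t+l})|\le\psi(l-\tfrac12,\delta)\,(\mathbf E^\circ|U_t|)^2,\qquad l\ge1 .$$
These bounds sum to at most $C\delta^2/\kappa_n^2=o(1/\kappa_n)$. Moreover,
$$\frac{\delta^2}{\tau^2N\kappa_n}\sim\frac{\kappa_n}{1+\kappa_n}\,\tau^{2k}.$$
The discrete Parseval identity, (5.7) and Lemma A.3 now give
$$\sum_{m<|j|\le M}\operatorname{Var}\check\theta_j\le\tau^{2k}\Big(\frac1\pi\int_0^\Omega\frac{\lambda^2}{I_\kappa}\,d\omega+\varepsilon+o(1)\Big). \tag{5.8}$$

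**Step 4: the bias.** Put $b_t(u)=\sqrt\tau\,S(t+\tau u)/\sigma$, viewed as an element of $L_2[-R,R]$ with norm $|\cdot|$. By the Cameron–Martin formula,
$$G(t):=\frac\delta\tau\,\mathbf E^\circ U_t=\frac{\sigma\kappa_n}{\sqrt\tau}\,\Phi(b_t),\qquad \Phi(b)=\mathbf E^\circ\big[U^0\exp(W(b)-|b|^2/2)\big].$$
The functional $\Phi$ does not depend on $t$. The exponential is a smooth function of $b$ with values in $L_2(\mathbf P^\circ)$, and each of its derivatives is bounded on the unit ball. By (5.7), each derivative of $\Phi$ is bounded there by $C\kappa_n^{-1/2}$.

Split $G$ into a constant, the part $G_1$ that is linear in $b_t$, and the remainder
$$G_2(t)=\frac{\sigma\kappa_n}{\sqrt\tau}\big(\Phi(b_t)-\Phi(0)-\Phi'(0)b_t\big).$$
The Fourier coefficients of $G_1$ are $\lambda_n(2\pi j\tau)\theta_j$.

The map $t\mapsto b_t$ is of class $C^k$. Sobolev embedding gives $|\partial_t^ib_t|\le C\sqrt\tau$ for $i<k$, and $\int_0^1|\partial_t^kb_t|^2dt\le C\tau$. By the chain rule, the $k$th derivative of the bracket in $G_2$ is a sum of two kinds of terms:

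- the term $(\Phi'(b_t)-\Phi'(0))\,\partial^k_tb_t$;
- finitely many terms $\Phi^{(l)}(b_t)[\partial_t^{i_1}b_t,\dots,\partial_t^{i_l}b_t]$ with $l\ge2$ and $i_1,\dots,i_l<k$.

Each has $L_2[0,1]$ norm at most $C\tau\kappa_n^{-1/2}$. Since $\kappa_n\le C\tau^{-1/2}$,
$$\|G_2^{(k)}\|\le C\sqrt{\kappa_n\tau}\le C\tau^{1/4}.$$
So the part of $G_2$ at frequencies $|j|>m$ has norm $o(\tau^k)$.

The mean of $\check\theta_j$ is the sum of the Fourier coefficients of $G$ over $j+p\mathbb Z$. As $\|G^{(k)}\|\le C$, the Cauchy–Schwarz inequality bounds the total aliasing error by $Cp^{-k}=o(\tau^k)$. By (5.5), the same bound holds for the bias at $|j|\le m$.

Finally, $|1-\lambda(\omega)|\le|\omega/\Omega|^k$, and $\lambda(2\pi j\tau)=0$ for $|j|>M$. The bias of the candidate therefore has norm at most
$$\sqrt r\,\tau^k\big(\Omega^{-k}+\varepsilon\eta^{-k}+o(1)\big).$$
Combine this with Step 3, and let $\varepsilon\to0$ and then $\eta\to0$. This proves (5.6) for $\kappa>0$.

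**Step 5: the case $\kappa=0$.** By (4.2), doubling $\delta$ at most doubles $\kappa_n$. Given $\varepsilon>0$, we can thus choose $\delta'=2^i\delta$ with relative step in $[\varepsilon,2\varepsilon]$. Along a subsequence this relative step converges to some $\kappa'$.

Apply Steps 1–4 with $\delta'$ in the pattern statistic. The bound for the linear part remains valid because $\delta\le\delta'$. The left side of (5.6) along the subsequence is at most $(1+\kappa')^{2k/(2k+1)}\mathbf C(\kappa')$. By Proposition 2.1, $I_{\kappa'}\to1$ locally uniformly as $\kappa'\to0$, so $\limsup_{\kappa'\to0}\mathbf C(\kappa')\le\mathbf C(0)$. Letting $\varepsilon\to0$ gives (5.6). $\square$

### 5.4 The lower bound

Let $Q\in\mathcal Q_0$ and $\kappa_n\to\kappa\in[0,\infty]$. We show that
$$\liminf_n\ \tau^{-2k}\inf_{\tilde S}\sup_{S\in W^k_r}\mathcal R_Q(\tilde S,S)\ge\mathbf C(\kappa), \tag{5.9}$$
with strict inequality if $p\tau$ is bounded. When $0<\kappa<\infty$, we change $\tau$ by a factor $1+o(1)$ so that $\delta/(\sigma\sqrt\tau)=\kappa$ exactly.

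Fix $T>0$. For a function $g$ on $[0,T]$ and $0\le j<\lfloor1/(T\tau)\rfloor$, let $g^j$ be the 1-periodic extension of $\tau^{-1/2}g(t/\tau-jT)$.

**Lemma 5.1.** *Let $\mathcal K$ be an $L_2$-compact set of functions in $C_c^\infty(0,T)$ with zero integral, and let $\varepsilon_n\to0$. Uniformly in $g\in\mathcal K$, $j$ and $\|S\|_\infty\le\varepsilon_n$, the Fisher information of (1.2) at $S$ in the direction $g^j$ is at most*
$$\tau^{-2k-1}\Big(\frac1{2\pi}\int|\hat g|^2I_\kappa\,d\omega+o(1)\Big).$$

**Proof.** If $y$ and $z$ are fully observed, the score is $\sigma^{-1}\sum_{l<n}X_l$, where $X_l=\int_l^{l+1}g^j\,dw$. The score of a statistic is the conditional expectation of this sum. The bound $n\sigma^{-2}\int g^2$ settles the case $\kappa=0$.

Let $\kappa>0$ and fix $R>T$. Window $l$ is the time interval $\{l+\tau(jT+u):|u|<R\}$. Enlarge the data to the $\sigma$-field $\mathcal H$ generated by $z$, by the rounded path at all times, and by $y$ outside the windows with $2\le l\le n-2$.

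By the Markov property, for these $l$ the variable $\mathbf E[X_l\mid\mathcal H]$ depends only on $z$ and on the end values and rounded path of window $l$. It has mean zero given $z$ and the path before that window. Thus the variables $\mathbf E[X_l\mid\mathcal H]$ are orthogonal. The three periods without a window contribute $O(1)$.

*Removing the jumps and the signal.* A window contains a jump with probability $O(\tau)=o(1/\kappa_n)$. Otherwise the rescaled path $W=y/(\sigma\sqrt\tau)$ on it is a Brownian motion with a drift $b$, where $|b|\le C\sqrt\tau\,\varepsilon_n=o(1/\kappa_n)$.

Condition on $W_{-R}=x$, and let $\mathcal B$ be generated by $W_R$ and $([W_u]_{\kappa_n})_{|u|\le R}$. The contribution of the window is $\int g^2-\mathbf E_bZ_b^2$, where $Z_b=W(g)-\mathbf E_b[W(g)\mid\mathcal B]$. The variable $Z_b$ has bounded fourth moment under $\mathbf P_b$, and $d\mathbf P_0/d\mathbf P_b-1$ has $L_2(\mathbf P_b)$ norm at most $C|b|$. Hence
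$$\mathbf E_0Z_0^2\le\mathbf E_0Z_b^2\le\mathbf E_bZ_b^2+C|b| .$$
The contribution is therefore at most $\iota_{\kappa_n}(x)+o(1/\kappa_n)$, where, for a driftless path with $W_{-R}=x$,
$$\iota_\kappa(x)=\mathbf E\Big(\mathbf E\big[W(g)\mid W_R,\ ([W_u]_\kappa)_{|u|\le R}\big]\Big)^2 .$$
This function has period $\kappa$. By (5.4), the total information is at most
$$\frac{n}{\sigma^2\kappa_n}\Big((1+o(1))\,\mathcal I_{\kappa_n,R}(g)+o(1)\Big),\qquad \mathcal I_{\kappa,R}(g)=\int_{-\kappa/2}^{\kappa/2}\iota_\kappa(x)\,dx . \tag{5.10}$$

*Passing to a single level.* Suppose $\kappa=\infty$. For $|x|\le\kappa_n/2$, the two roundings $[\cdot]_{\kappa_n}$ and $[\cdot]_\infty$ agree on the whole window, except with probability $C\exp(-\kappa_n^2/C)$. Lemma A.2 gives $\mathcal I_{\kappa_n,R}(g)\le\mathcal I_{\infty,R}(g)+o(1)$.

Also $\mathbf E[W(g)\mid W_R]=0$, because $\int g=0$. Apply Lemma A.2 to $\sigma(W_R)$ and the event that the path keeps its sign. This gives $\iota_\infty(x)\le C\exp(-x^2/C)\int g^2$. So $\mathcal I_{\infty,R}$ is a bounded quadratic form on functions with zero integral. The same is clear for finite $\kappa$.

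*Enlarging the window.* By stationarity, $\mathcal I_{\kappa,R}(g)=\mathbb E_\kappa\Xi_{(R)}^2$. Here $\Xi_{(R)}$ is the conditional expectation of $W(g)$ given $\mathcal O$ and $(W_u\bmod\kappa)_{|u|\ge R}$, with no reduction if $\kappa=\infty$. These $\sigma$-fields decrease in $R$, so $\Xi_{(R)}$ converges in $L_2(\mathbb P_\kappa)$.

If the path visits the grid both in $(-R,0)$ and in $(T,R)$, then E1 gives $\Xi_{(R)}=\Xi(g)$. For almost every path this holds for all large $R$. By (5.3),
$$\mathcal I_{\kappa,R}(g)\downarrow\frac1{2\pi}\int|\hat g|^2F_\kappa\,d\omega\qquad(R\to\infty).$$
By Dini's theorem the convergence is uniform on $\mathcal K$. The lemma follows from (5.10) and (4.1). $\square$

**The prior.** We use a localized prior in the manner of Golubev and Nussbaum [6]. Fix $\eta>0$ and $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$ and $\int\chi\ge1-\eta$. For the frequencies $\omega_i=\pi i/T$ in $[\eta,\Omega-\eta]$, put
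$$c_i(u)=\sqrt{2/T}\cos\omega_iu,\qquad h_i(u)=\sqrt{2/T}\,\chi(u/T)\,\frac{\sin\omega_iu}{\omega_i},\qquad g_i=h_i' .$$
The $c_i$ are orthonormal on $[0,T]$, and $\int g_i=0$. The transform $\hat h_i$ consists of two rapidly decaying bumps of width $1/T$ at $\pm\omega_i$. The function $\omega^2I_\kappa(\omega)$ is continuous and of polynomial growth. So, as $T\to\infty$, uniformly in $i$,
$$\int g_ic_i\to\int\chi,\qquad \int(g_i^{(k)})^2\le\omega_i^{2k}+o(1),\qquad \frac1{2\pi}\int|\hat g_i|^2I_\kappa\le I_\kappa(\omega_i)+o(1). \tag{5.11}$$

Let
$$S=\tau^{k+1/2}\sum_{j,i}\vartheta_{ji}\,g_i^j$$
with independent $\vartheta_{ji}$. Each has a symmetric, compactly supported $C^1$ density with variance $(1-\eta)v(\omega_i)$ and Fisher information at most $(1+\eta)/((1-\eta)v(\omega_i))$.

Then $\|S\|_\infty\le C\tau^k$, and the derivatives of order below $k$ contribute $o(1)$ to the Sobolev norm. The quantity $\|S^{(k)}\|^2$ is a sum of $O(1/\tau)$ independent terms of size $O(\tau)$. By (4.4) and (5.11), its mean is at most $(1-\eta/2)r$ when $T$ is large. By Hoeffding's inequality, $S\notin W^k_r$ with probability at most $\exp(-1/(C\tau))$. We may assume $\|\tilde S\|^2\le r$, so the maximal risk is at least the Bayes risk minus $o(\tau^{2k})$.

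The van Trees inequality [5] states that any estimate of an affine function of $\vartheta$ with slope $a$ has Bayes risk at least $a^2/(I+I')$. Here $I$ bounds the information of the data and $I'$ is the information of the prior. The required regularity holds because the data are a statistic of a Gaussian shift.

Apply it to $(S,c_i^j)$ as a function of $\vartheta_{ji}$, with the other coefficients fixed. The slope is $\tau^{k+1/2}\int g_ic_i$. By Bessel's inequality and Lemma 5.1, the left side of (5.9) is at least
$$\frac1T\sum_i\frac{\big(\int g_ic_i\big)^2}{\frac1{2\pi}\int|\hat g_i|^2I_\kappa+\frac{1+\eta}{(1-\eta)v(\omega_i)}} . \tag{5.12}$$
Let $T\to\infty$ and then $\eta\to0$. By (5.11) and (4.4), we obtain (5.9).

**Bounded $p\tau$.** Replacing $p$ by a multiple only adds data. We may therefore assume $3\Omega\le\omega_*:=2\pi p\tau\le\Theta$ for a constant $\Theta$. For $a\in[0,1]$, put on block $j$
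$$\tilde g_i=\frac d{du}\Big[h_i(u)\big(1-a+a\cos\omega_*(u+jT)\big)\Big].$$
The bracket equals $h_i$ at all sampling times. So the directions $g_i^j$ and $\tilde g_i^j$ change the law of the data identically and carry the same information. As $\omega_*$ and the phase vary, the functions $\tilde g_i$ stay in a compact set, and Lemma 5.1 applies to them.

The new spectral bumps lie at $\pm\omega_*\pm\omega_i$, away from $\pm\omega_i$. Hence, as $T\to\infty$,
$$\frac1{2\pi}\int|\hat{\tilde g}_i|^2I_\kappa\le(1-a)^2I_\kappa(\omega_i)+\frac{Ba^2}{\omega_i^2}+o(1),\qquad B=\sup_{|\omega|\le\Theta+\Omega}\omega^2I_\kappa(\omega).$$
Minimizing over $a$ replaces $I_\kappa$ in the limit of (5.12) by $\tilde I=I_\kappa/(1+\omega^2I_\kappa/B)<I_\kappa$. The lower bound becomes $\pi^{-1}\int_0^\Omega v/(1+\tilde Iv)\,d\omega$, which exceeds $\mathbf C(\kappa)$. $\square$

### 5.5 Proof of Theorems 4.1, 4.2 and their corollaries

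We first show that $\mathbf C$ is continuous on $[0,\infty]$. Take a fixed Brownian noise and $p=n$. Let $\mathcal M_n(\kappa)$ be the minimax risk divided by $\tau^{2k}$, for the step $\delta$ that (4.2) associates with $\kappa$. For fixed $\kappa\in(0,\infty)$, this step is at most one when $n$ is large.

By (5.6) and (5.9), $\mathcal M_n(\kappa_n)\to\mathbf C(\kappa)$ along any subsequence on which $\kappa_n\to\kappa$. Given $\kappa^{(j)}\to\kappa$ with $\kappa^{(j)}\in(0,\infty)$, choose $n_j\uparrow\infty$ such that $|\mathcal M_{n_j}(\kappa^{(j)})-\mathbf C(\kappa^{(j)})|\le1/j$. It follows that $\mathbf C(\kappa^{(j)})\to\mathbf C(\kappa)$.

Every subsequence has a further subsequence on which $\kappa_n$ converges in $[0,\infty]$. Since $\mathbf C$ is positive and continuous, (5.9) and (5.6) imply Theorems 4.1 and 4.2.

These theorems hold along arbitrary sequences of noise laws, and $\mathcal Q_0$ contains the Brownian laws. This gives the first claim of Corollary 4.3. If $\kappa_n\to\infty$, then $\tau^{2k+3/2}\sim\sigma\delta/n$, and (4.5) gives (1.3).

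For arbitrary $p$, the signals $\pm cp^{-k}\cos(2\pi pt)$ lie in $W^k_r$ when $c$ is small, and they produce the same data. So the minimax risk is also at least a constant times $p^{-2k}$. The matching upper bound follows from (3.3), (5.5) and Lemma A.1 with $m=M\asymp\min(p,1/\tau)$.

For Corollary 4.4, the ratio of $\mathbf r_n$ to Pinsker's bound is $(1+\kappa_n)^{2k/(2k+1)}\mathbf C(\kappa_n)/\mathbf C(0)$. It tends to $1$ if $\kappa_n\to0$ and to $\infty$ if $\kappa_n\to\infty$. For $0<\kappa<\infty$, Proposition 2.1 gives $I_\kappa<1+\kappa$ almost everywhere, so
$$\mathbf C(\kappa)>(1+\kappa)^{-2k/(2k+1)}\mathbf C(0).$$
Thus $\kappa_n\to0$ is necessary. The strict part of Theorem 4.1 then makes $p\tau\to\infty$ necessary, and Theorem 4.2 gives sufficiency. $\square$

### 5.6 Proof of Proposition 4.5

By (5.4) we may work under $\mathbf P^\circ$. Let $\omega=2\pi j$ with $\eta\le|\omega|\tau\le1/\eta$. The orthogonal expansion in the proof of Lemma A.1 gives
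$$\operatorname{Var}\hat\theta_j\ge\frac1{N^2}\sum_{x}\frac1{x^2}\,\mathbf E^\circ\Big|\sum_i\exp(-\mathrm i\omega t_i)(X_i-X_{i-1})\Big|^2 .$$
Here $X_i=\exp(\mathrm ixy_{t_i})$, the index $i$ runs over the training sample, and $x$ runs over the nonzero multiples of $2\pi/\delta$. We have
$$\mathbf E^\circ X_i\overline{X_{i'}}=\exp\Big(\mathrm ix\int_{t_{i'}}^{t_i}S\,dt-\frac{\sigma^2x^2}2|t_i-t_{i'}|\Big).$$
If $x^2\asymp1/\tau$, the relevant lags are $O(\tau)$, and the phase due to $S$ is $O(\sqrt\tau)$. Summation by parts and $p\tau\to\infty$ show that the expectation in the sum is
$$(1+o(1))\,N\,\frac{\omega^2\sigma^2x^2}{\omega^2+\sigma^4x^4/4}.$$
Since $\kappa_n\to\infty$, the sum over $x$ is a Riemann sum. Uniformly on $W^k_r$,
$$\operatorname{Var}\hat\theta_j\ge\frac{1+o(1)}n\cdot\frac\delta{2\pi}\int_{\mathbb R}\frac{\sigma^2\omega^2\,dx}{\omega^2+\sigma^4x^4/4}=(1+o(1))\,\frac{\sigma\delta\sqrt{|\omega|}}{2n}.$$

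Define $\Omega_0\in(0,\infty]$ by $\Omega_0^{-k}=\max|1-\mu_j|/|2\pi j\tau|^k$, with the maximum taken over this band. Then $|\mu_j|\ge(1-|2\pi j\tau/\Omega_0|^k)_+$ on the band. A cosine at the maximizing frequency, on the boundary of $W^k_r$, has squared bias $(1+o(1))r\tau^{2k}\Omega_0^{-2k}$.

Add the variances and let $n\to\infty$, then $\eta\to0$. The normalized risk is at least the value of (4.3) with $2/\sqrt\omega$ in place of $I_\kappa$. That value is (4.5) with $2$ in place of $\mathbf c$. $\square$

## 6 Conclusion

For Lévy noise with a Brownian part, the two discretizations in a digital record act differently. Sampling costs nothing to first order once $p\tau\to\infty$. Rounding changes the constant at $\delta\asymp n^{-1/(4k+2)}$ and changes the rate beyond that level, however fast one samples.

The exact robust risk has been found for the whole family $\mathcal Q$ when $p\tau\to\infty$. The lower bound for an individual noise law has been proved on $\mathcal Q_0$ only. For bounded $p\tau$ we have the order of the risk and a strict loss of efficiency, but not the exact constant.

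## 7 Appendix

### A.1 Moments of the linear estimates

**Lemma A.1.** *Let (3.1) be computed from $N\ge n/L$ consecutive periods, and let $S\in W^k_r$. Let $u$ be a real trigonometric polynomial with $\|u\|=1$ and degree at most $M$, where $1\le M<\min(p/2,\sqrt n)$. Then $\zeta=(\sum_j\hat\theta_j\phi_j-S^\circ,u)$ satisfies*
$$\mathbf E^\circ\zeta^2\le\frac{C(1+\delta\sqrt M)}N,\qquad \mathbf E^\circ\zeta^4\le\frac{CM}{N^2}.$$

**Proof.** Put $q_t=y_t-\delta Y_t-\delta/2$. There is a real trigonometric polynomial $\tilde u$ of degree at most $M$, with $\|\tilde u\|\le\pi/2$, such that $\zeta$ is the average over the periods of stationary centred variables distributed as $Z=Z'-Z''$, where
$$Z'=\sum_{i=1}^p\tilde u(t_i)(\xi_{t_i}-\xi_{t_{i-1}}),\qquad Z''=\sum_{i=1}^p\tilde u(t_i)(q_{t_i}-q_{t_{i-1}}).$$
We have $\sum_i\tilde u(t_i)^2\le Cp$, $\|\tilde u\|_\infty^2\le CM$ and $\|\tilde u'\|\le CM$. Hence $\mathbf EZ'^2\le C$ and $\mathbf EZ'^4\le CM$. Summation by parts gives $|Z''|\le CM$.

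Expand $q_t=\mathrm i\sum_xx^{-1}\exp(\mathrm ixy_t)$, with $x$ running over the nonzero multiples of $2\pi/\delta$. Integration over $y_0$ shows that terms with different $x$ are orthogonal to each other and to the noise. With $X_i=\exp(\mathrm ixy_{t_i})$,
$$\mathbf E^\circ Z''^2=\sum_x\frac{\Sigma(x)}{x^2},\qquad \Sigma(x)=\mathbf E^\circ\Big|\sum_{i=1}^p\tilde u(t_i)(X_i-X_{i-1})\Big|^2 .$$
Since $|\mathbf E^\circ X_i\overline{X_{i'}}|\le\exp(-\sigma^2x^2|i-i'|/(2p))$, any numbers $c_i$ satisfy
$$\mathbf E^\circ\Big|\sum_ic_iX_i\Big|^2\le C\Big(1+\frac p{x^2}\Big)\sum_i|c_i|^2. \tag{A.1}$$

If $x^2>M$, summation by parts and (A.1) give
$$\Sigma(x)\le CM+C(1+p/x^2)M^2/p\le CM .$$

If $x^2\le M$, write $X_i=\alpha_iX_{i-1}+\epsilon_i$ with $\alpha_i=\mathbf E\exp(\mathrm ix(y_{t_i}-y_{t_{i-1}}))$. The $\epsilon_i$ are martingale differences. Because $|x|\ge2\pi$ and $S$ is bounded, both $|1-\alpha_i|$ and $\mathbf E|\epsilon_i|^2$ are at most $Cx^2/p$. By (A.1),
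$$\Sigma(x)\le Cx^2+C(1+p/x^2)x^4/p\le Cx^2 .$$

Therefore $\mathbf E^\circ Z''^2\le C\sum_x\min(1,M/x^2)\le C\delta\sqrt M$, and $\mathbf E^\circ Z^4\le CM^{5/2}$.

By (5.4), the maximal correlation coefficients of the sequence $(Z_l)$ are bounded by a fixed geometric sequence. For such sequences, Shao's inequality [16] gives
$$\mathbf E\Big|\sum_{l\le N}Z_l\Big|^a\le C\big(N^{a/2}(\mathbf EZ^2)^{a/2}+N\,\mathbf E|Z|^a\big),\qquad a\ge2 .$$
Take $a=2$ and $a=4$, and use $M^{3/2}\le CN$. $\square$

### A.2 Nearly equal $\sigma$-fields

**Lemma A.2.** *Let $\mathcal B_0\subset\mathcal B_1$ be $\sigma$-fields and $E$ an event. Suppose that every $\mathcal B_1$-measurable variable agrees on $E$ with a $\mathcal B_0$-measurable one. If $X$ is standard normal and $X_i=\mathbf E[X\mid\mathcal B_i]$, then*
$$\mathbf EX_1^2\le\mathbf EX_0^2+14\,\mathbf P(E^c)^{1/2}.$$

**Proof.** Take a $\mathcal B_0$-measurable variable equal to $X_1$ on $E$, and clip it to $[-a,a]$ to obtain $X'$. Since $X_0$ is the projection of $X_1$ and $\mathbf EX_1^4\le3$,
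$$\mathbf EX_1^2-\mathbf EX_0^2\le\mathbf E(X_1-X')^2\le6a^{-2}+8a^2\,\mathbf P(E^c).$$
Choose $a=\mathbf P(E^c)^{-1/4}$, or let $a\to\infty$ if $\mathbf P(E^c)=0$. $\square$

### A.3 Nearly efficient patterns

**Lemma A.3.** *Let $0<\kappa\le\infty$, let $\varepsilon>0$, and let $B$ be a compact subset of $\mathbb R\setminus\{0\}$. There are integers $D,R\ge1$ and a pattern $f$ with $d=DR$ such that*
$$V=f\big(([W_{i/D}]_\kappa-[W_0]_\kappa)_{|i|\le d}\big),\qquad \lambda_V(\omega)=\mathbb E_\kappa\Big[V\int_{-R}^R\exp(\mathrm i\omega u)\,dW_u\Big]$$
*satisfy*
$$\mathbb E_\kappa V^2\le\frac1\pi\int_0^\Omega\frac{\lambda^2}{F_\kappa}\,d\omega+\varepsilon,\qquad \sup_B|\lambda_V-\lambda|\le\varepsilon .$$

**Proof.** The function $\lambda/F_\kappa$ is even, continuous and compactly supported. Choose a real even $h\in C_c^\infty$ such that $\hat h$ is close to it both uniformly and in $L_2$. Since $F_\kappa\le C(1+|\omega|^{-1/2})$, the integral $\int\hat h^2F_\kappa$ is then close to $\int\lambda^2/F_\kappa$. By Dini's theorem, choose a finite $A$ for which $\hat hF_{\kappa,A}$ is close to $\lambda$ on $B$.

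For a large integer $R$, the variable $V_0=\Xi_A(h)$ is a function of $([W_u]_\kappa-[W_0]_\kappa)_{|u|\le R}$. It vanishes outside the event $H\subset H_R$ on which this process is not identically zero. By (5.1) and independence of increments, $\mathbb E_\kappa[V_0W(g)]=\int Kg$ for some $K\in L_2$ supported in $[-R,R]$. By (5.2) and (5.3),
$$\lambda_{V_0}=\hat K=\hat hF_{\kappa,A},\qquad \mathbb E_\kappa V_0^2\le\frac1{2\pi}\int\hat h^2F_\kappa\,d\omega .$$
We may thus arrange that $V_0$ satisfies both inequalities with $\varepsilon/2$.

The measure $\mathbb P_\kappa$ is finite on $H$. Up to null sets, the rounded path is determined by its values at dyadic times. By martingale convergence, $V_0$ is the $L_2(H)$ limit of functions of the vector sampled at the times $i/D$, as $D\to\infty$ through powers of two.

The part of $H$ on which this vector is zero has measure tending to zero. So we may take these functions to vanish at the zero vector. Truncating their supports and rounding their values to rationals gives patterns with $\mathbb E_\kappa(V-V_0)^2\to0$. By (5.1), $\lambda_V\to\lambda_{V_0}$ uniformly. $\square$

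## References

[1] J. Azéma and M. Yor. Étude d'une martingale remarquable. In *Séminaire de Probabilités XXIII*, Lecture Notes in Math. 1372, pages 88–130. Springer, 1989.

[2] L. Cavalier and A. B. Tsybakov. Sharp adaptation for inverse problems with random noise. *Probab. Theory Related Fields*, 123:323–354, 2002.

[3] S. Delattre and J. Jacod. A central limit theorem for normalized functions of the increments of a diffusion process, in the presence of round-off errors. *Bernoulli*, 3:1–28, 1997.

[4] D. Florens-Zmirou. Statistics on crossings of discretized diffusions and local time. *Stochastic Process. Appl.*, 39:139–151, 1991.

[5] R. D. Gill and B. Y. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1:59–79, 1995.

[6] G. K. Golubev and M. Nussbaum. A risk bound in Sobolev class regression. *Ann. Statist.*, 18:758–778, 1990.

[7] V. Konev and S. Pergamenshchikov. Efficient robust nonparametric estimation in a semimartingale regression model. *Ann. Inst. Henri Poincaré Probab. Stat.*, 48:1217–1244, 2012.

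[8] V. Konev and S. Pergamenchtchikov. Robust model selection for a semimartingale continuous time regression from discrete data. *Stochastic Process. Appl.*, 125:294–326, 2015.

[9] Y. Li and P. A. Mykland. Rounding errors and volatility estimation. *J. Financial Econometrics*, 13:478–504, 2015.

[10] E. Mariucci. Asymptotic equivalence for inhomogeneous jump diffusion processes and white noise. arXiv:1405.0480, 2014.

[11] E. Masry and S. Cambanis. Consistent estimation of continuous-time signals from nonlinear transformations of noisy samples. *IEEE Trans. Inform. Theory*, 27:84–96, 1981.

[12] M. S. Pinsker. Optimal filtration of square-integrable signals in Gaussian noise. *Problems Inform. Transmission*, 16(2):52–68, 1980.

[13] D. Revuz and M. Yor. *Continuous Martingales and Brownian Motion*. Springer, third edition, 1999.

[14] M. Rosenbaum. Integrated volatility and round-off error. *Bernoulli*, 15:687–720, 2009.

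[15] L. Schuchman. Dither signals and their effect on quantization noise. *IEEE Trans. Commun. Technol.*, 12:162–165, 1964.

[16] Q.-M. Shao. Maximal inequalities for partial sums of ρ-mixing sequences. *Ann. Probab.*, 23:948–965, 1995.

[17] G. N. Watson. *A Treatise on the Theory of Bessel Functions*. Cambridge University Press, second edition, 1944.

[18] M. Wegkamp. Model selection in nonparametric regression. *Ann. Statist.*, 31:252–273, 2003.

[19] Y. Zhu and J. Lafferty. Quantized minimax estimation over Sobolev ellipsoids. *Information and Inference*, 7:31–82, 2018.
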